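# How well can the data choose between the two kernel density estimators for right-censored samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marron and Padgett (1987) suggested using cross-validation to decide whether the Kaplan–Meier or the Blum–Susarla kernel estimator has the smaller integrated squared error. We find the least error probability for this decision, in the local asymptotic minimax sense, and give a rule that attains it. We assume a symmetric Lipschitz kernel, a smooth censoring distribution and a nondegeneracy condition. Where the estimators differ, the weight must be smooth and the density must have Sobolev smoothness above one. For bandwidths between $n^{-2/3+\varepsilon}$ and $n^{-\varepsilon}$, the answer is not monotone. The better estimator can be identified if $h\ll n^{-1/3}$, and also if $h\gg n^{-1/4}$ and a bias constant is nonzero. In between, no rule improves on a coin toss. The cross-validation rule can do worse than a coin toss.

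## 1. Introduction

A kernel density estimator can be corrected for censoring before smoothing, as in Földes, Rejtő and Winter (1981), or afterwards, as in Blum and Susarla (1980). Marron and Padgett (1987) proved that the integrated squared errors (ISE) of the two versions share a variance term, and that cross-validation gives an asymptotically optimal bandwidth for each. Their Remark 4.2 recommends the version with the lower cross-validation score, on the heuristic ground that it is likely to have the lower ISE. This paper determines how far that recommendation can be justified or improved.

Much is known about the corresponding question for the bandwidth. Hall and Marron (1987a, b) showed that, for smooth densities and complete samples, cross-validation misses the ISE-optimal bandwidth by a relative amount of order $n^{-1/10}$, and that this is unavoidable. The relative cost in ISE is of order $n^{-1/5}$. Van Es (1992) treated cross-validation for nonsmooth densities. Under censoring, Patil (1993) found the rate of cross-validation, and Fermanian (2001) gave lower bounds for hazard estimation. Yang (2007) and Lian (2007) proved that cross-validation can select the better of two procedures when one is asymptotically superior.

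These results do not settle our question, because the two ISEs here often agree far beyond their leading terms. Their difference turns out to have three parts:

- a bias term of order at most $h^4$;
- a linear term of order $h^2n^{-1/2}$, which the data cannot predict;
- a quadratic term of order $h^{1/2}n^{-1}$, which the data can predict.

The second part dominates when $n^{-1/3}\ll h\ll n^{-1/4}$. The third is caused by estimating the censoring distribution, and cross-validation gets it wrong. All three regimes occur at the optimal bandwidth for Weibull lifetimes.

The decomposition of an ISE into linear and degenerate quadratic terms goes back to Hall (1984). The use of the linear term to obtain lower bounds comes from Hall and Marron (1987b) and Hall and Johnstone (1992). Arlot and Lerasle (2016) stress that selection depends on the fluctuations of *differences* of criteria.

Section 2 gives the assumptions and Section 3 the expansion. Section 4 contains the lower bound, the optimal rule and the examples. Proofs are in Section 5.

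## 2. The estimators and their criteria

Lifetimes have density $f$ and survival function $S$. They are censored by independent variables with continuous distribution function $H$, and $G=1-H$. We observe $n$ independent pairs $(X_i,\Delta_i)$, where $\Delta_i=1$ marks an uncensored time.

Let $Y(t)=\#\{i:X_i\ge t\}$. Let $\hat S,\hat G$ be the left-continuous product-limit estimators, and let $\hat F$ put mass $\Delta_i/\{n\hat G(X_i)\}$ at $X_i$. Blum and Susarla's modification of $\hat G$ is
$$G_n(t)=\prod_{X_i<t,\ \Delta_i=0}\frac{Y(X_i)}{Y(X_i)+1}.$$
With $K_h=h^{-1}K(\cdot/h)$, the two estimators are
$$f_n(x)=\sum_j\frac{\Delta_jK_h(x-X_j)}{n\hat G(X_j)},\qquad f_n^*(x)=\sum_j\frac{\Delta_jK_h(x-X_j)}{nG_n(x)}.$$
Write $f_n^\circ$ for $f_n^*$ with $\hat G$ in place of $G_n$.

For a weight $w\ge0$, put $\mathrm{ISE}(\hat f)=\int(\hat f-f)^2w$. The Marron–Padgett criterion is
$$\mathrm{CV}(\hat f)=\int\hat f^2w-\frac2n\sum_i\hat f_i(X_i)\frac{\Delta_iw(X_i)}{G_n(X_i)}.$$
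Here $\hat f_i$ omits the $i$th summand, has $n-1$ in place of $n$, and uses $G_n$ for both estimators. Our objects of study are
$$I(h)=\mathrm{ISE}(f_n^*)-\mathrm{ISE}(f_n),\qquad J(h)=\mathrm{CV}(f_n^*)-\mathrm{CV}(f_n).$$
Let $J^\circ(h)$ be $J(h)$ computed with $\hat G$ in place of $G_n$ throughout. Finally, with the oversmoothed pilot $\tilde f=K_\ell*\hat F$, $\ell=h^{9/10}$, let
$$\tilde J(h)=\int\{(f_n^\circ-\tilde f)^2-(f_n-\tilde f)^2\}w.$$

The following conditions are assumed throughout, for some $0<t_0<t_1<T<T'$. The $L^2$ norm is $\|\cdot\|$, and $\mathcal H^s$ is the $L^2$ Sobolev space.

**(A1)** $K$ is an even Lipschitz probability density vanishing outside $[-1,1]$.

**(A2)** $S(T')G(T')>0$, $f$ is bounded on $[0,T']$, and $G\in C^3[0,T']$. The weight $w$ is bounded and vanishes outside $[0,T]$.

**(A3)** Either $H(t_1)=0$, or $w=0$ on $[0,t_1]$. On $[t_0,T']$, we have $w\in C^2$ and $f\in\mathcal H^s$ for some $s>1$.

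**(A4)** Let $r=(2f'G'+fG'')/G$ on $[t_0,T']$, and $r=0$ elsewhere. Then $wrf$ is not almost everywhere zero.

**(A5)** The sequence $h_n$ satisfies $n^{-2/3+\varepsilon}\le h_n\le n^{-\varepsilon}$ for some $\varepsilon>0$.

The first alternative in (A3) describes a study with a minimum follow-up time. It allows $f$ to be irregular at the origin.

We recall the first-order theory. Put
$$a=\int K^2\int\frac{fw}G,\qquad b(h)=\int(K_h*f-f)^2w,\qquad b^*(h)=\int\Big(\frac{K_h*(fG)}G-f\Big)^2w.$$
Suppose $f$ and $fG$ are Hölder continuous. Theorem 3.1 of Marron and Padgett states that, almost surely and uniformly on $[n^{-1+\varepsilon},n^{-\varepsilon}]$,
$$\mathrm{ISE}(f_n)\sim a/(nh)+b(h),\qquad \mathrm{ISE}(f_n^*)\sim a/(nh)+b^*(h).\tag{2.1}$$
Their Theorem 4.1 states that, for either estimator, the ISE at the minimizer of CV is almost surely asymptotic to the least ISE on that range. We use these facts only for Theorem 4.4 and the examples.

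## 3. Asymptotic representation of the differences

Let $\delta(h)=b^*(h)-b(h)$ and $\kappa=\int u^2K$. Define
$$\varphi=\kappa wr,\qquad \bar\varphi(t)=\frac1{S(t)}\int_t^{T'}\varphi f,\qquad \Gamma(t)=\int_0^t\frac{dH}{SG^2},$$
and the constants
$$D=\frac{\kappa^2}4\int_{t_0}^{T'}\Big\{wr^2-2\Big(\frac{wG'}G\Big)'f'^2-2\Big(\frac{wfG''}G\Big)'f'\Big\},$$
$$\sigma^2=\int_0^{T'}\frac{(\varphi-\bar\varphi)^2f}G,\qquad \tau^2=4\int\frac{w^2f^3}G\,d\Gamma,\qquad \gamma=\int wf^2\Gamma .$$
If $f\in C^2[t_0,T']$, integration by parts gives $D=\frac14\kappa^2\int wr(r+2f'')$.

Condition (A4) makes $\sigma,\tau,\gamma$ positive. Indeed, $\sigma=0$ would give $\bar\varphi'=(\bar\varphi-\varphi)f/S=0$, hence $\bar\varphi=0$ and $\varphi f=0$. Also, (A4) forces $H'>0$ at some point of $(t_0,T')$ where $wf>0$.

The kernel enters through
$$k(v)=\int_{-\infty}^vK-1_{[v>0]},\qquad q_1=k*K,\qquad q_2=k*K-k,\qquad \rho_K=\frac{\langle q_1,q_2\rangle}{\|q_1\|\,\|q_2\|}.$$
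Put $s_n=h_n^2n^{-1/2}+h_n^{1/2}n^{-1}$.

**THEOREM 3.1.** *We have $\delta(h)/h^4\to D$ as $h\to0$. There are $c>0$, random variables $Z_n$ and processes $W_n,W_n'$ with the following properties. For each $C>1$, uniformly over $h\in[h_n/C,Ch_n]$ and up to errors $O_P(n^{-c}s_n)$,*
$$I(h)=\delta(h)+\sigma h^2n^{-1/2}Z_n+\tau\|q_1\|h^{1/2}n^{-1}W_n(h),\tag{3.1}$$
$$J^\circ(h)=\delta(h)+\tau\|q_2\|h^{1/2}n^{-1}W_n'(h),\qquad J(h)=J^\circ(h)-2\gamma/n,\tag{3.2}$$
$$\tilde J(h)=\delta(h)+\tau\|q_1\|h^{1/2}n^{-1}W_n(h)+O(h^{19/5}).\tag{3.3}$$
*The vector $(Z_n,W_n(h_n),W_n'(h_n))$ converges in law to a centered normal vector $(Z,W,W')$ with unit variances. Here $Z$ is independent of $(W,W')$, and $EWW'=\rho_K$. If $\hat h/h_n\to1$ in probability, replacing $h_n$ by $\hat h$ changes $W_n$ and $W_n'$ by $o_P(1)$.*

**REMARK 3.1.** First-order theory treats $\hat G$ as if it were $G$. For the comparison this is not legitimate when $nh^3$ is bounded, since $W_n$ arises from the fluctuations of $\hat G$ within single kernel windows.

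**REMARK 3.2.** The term $2\gamma/n$ appears because $\mathrm{CV}(f_n)$ uses $\hat G$ in its first term and $G_n$ in its second. It does not depend on $h$, so it is harmless for bandwidth selection. It can nevertheless decide the comparison.

## 4. Automatic choice of estimator

A *rule* is a possibly randomized statistic $R\in\{1,-1\}$, where $R=1$ selects $f_n$. Its *regret* is $(-RI)_+$, the amount by which the selected ISE exceeds the smaller one. It *errs* when the regret is positive. Until Theorem 4.4 the bandwidth is $h_n$.

A rule that knew the true density could compute $I$, so a lower bound must involve a neighborhood of $f$. Take $\beta\in C_c^\infty(0,T')$ with $\int\beta^2fG=1$. Let $f_\theta$ be the density with hazard $(1+\theta n^{-1/2}\beta)f/S$, and keep $H$ fixed. Under the resulting law $P_\theta$, ISE and regret are measured against $f_\theta$.

Put $\delta_n=\delta(h_n)$, $\sigma_n=\sigma h_n^2n^{-1/2}$ and $\tau_n=\tau\|q_1\|h_n^{1/2}n^{-1}$. With $W$ standard normal and $\Phi$ its distribution function, define
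$$e_n(x)=E\,\Phi\Big(-\frac{x+|\delta_n+\tau_nW|}{\sigma_n}\Big).$$

**THEOREM 4.1.** *For every $\eta>0$ there are $\beta$ and $C<\infty$ such that, for all rules and all sequences $x_n\ge0$,*
$$\liminf_{n\to\infty}\Big[\sup_{|\theta|\le C}P_\theta(\text{regret}>x_n)-e_n(x_n)\Big]\ge-\eta .$$
*The rules may depend on $H$, $f$ and $\beta$.*

The bound is attained without such knowledge. Let $W''$ be standard normal and independent of the data, and set
$$\hat J(h)=\tilde J(h)1_{[h\le n^{-3/10}]}+J^\circ(h)1_{[h>n^{-3/10}]}+\frac{h^2n^{-1/2}}{\log n}W''.$$
The last term serves to break near-ties.

**THEOREM 4.2.** *For every $\beta$, $C<\infty$ and $x_n\ge0$, the rule $\operatorname{sign}\hat J$ satisfies*
$$\sup_{|\theta|\le C}|P_\theta(\text{regret}>x_n)-e_n(x_n)|\to0.$$

**REMARK 4.1.** The least attainable error probability is therefore $e_n(0)$. Since $\delta_n/\sigma_n=(D+o(1))(nh_n^4)^{1/2}/\sigma$ and $\tau_n/\sigma_n=\tau\|q_1\|(nh_n^3)^{-1/2}/\sigma$, its limit is as follows.

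| Bandwidth | $\lim e_n(0)$ |
|---|---|
| $nh_n^3\to0$ | $0$ |
| $nh_n^3\to\zeta\in(0,\infty)$ | $\pi^{-1}\arctan\{\sigma\zeta^{1/2}/(\tau\lVert q_1\rVert)\}$ |
| $nh_n^3\to\infty$ and $nh_n^4\to0$ | $1/2$ |
| $nh_n^4\to\zeta\in(0,\infty)$ | $\Phi(-\lvert D\rvert\zeta^{1/2}/\sigma)$ |
| $nh_n^4\to\infty$ and $D\ne0$ | $0$ |

The Marron–Padgett rule is $\operatorname{sign}J$. It does not always reach this bound, and removing the term $2\gamma/n$ does not repair it.

**THEOREM 4.3.** *The following limits hold uniformly over bounded $\theta$.*

(i) *If $nh_n^4\to\infty$ and $D\ne0$, the error probability of $\operatorname{sign}J$ tends to $0$.*

(ii) *If $nh_n^4\to\zeta\in[0,\infty)$, it tends to $\Phi(D\zeta^{1/2}/\sigma)$ when $D\zeta<2\gamma$, and to $\Phi(-D\zeta^{1/2}/\sigma)$ when $D\zeta>2\gamma$. In particular, it tends to $1/2$ when $\zeta=0$.*

(iii) *If $nh_n^3\to0$, the error probability of $\operatorname{sign}J^\circ$ tends to $\pi^{-1}\arccos\rho_K$.*

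**REMARK 4.2.** Let $\hat K$ be the characteristic function of $K$. Then
$$\langle q_1,q_2\rangle=-\frac1{2\pi}\int\hat K(t)\{1-\hat K(t)\}^3t^{-2}\,dt,$$
so the limit in (iii) exceeds $1/2$ whenever $\hat K\ge0$.

Let $a_j=\pi^{-1}\int(1-\hat K^j)t^{-2}dt$, the first absolute moment of the $j$-fold convolution of $K$. Parseval's identity gives
$$\rho_K=\frac{a_1-3a_2+3a_3-a_4}{\{(2a_3-a_2-a_4)(4a_1-6a_2+4a_3-a_4)\}^{1/2}}.$$
For the triangular kernel the $a_j$ are $1/3$, $7/15$, $239/420$ and $1487/2268$. Hence $\rho_K\approx-0.308$ and the limiting error probability is about $0.60$, in a regime where $0$ is attainable.

The same conclusions hold when the bandwidth is also chosen from the data.

**THEOREM 4.4.** *Suppose that*
$$D\neq0\quad\text{or}\quad\sup_{h_n/2\le h\le2h_n}|\delta(h)|=o(\sigma_n/\log n).\tag{4.1}$$

(i) *Theorems 4.1–4.3 remain true, with the same $e_n$, when $I,J,J^\circ,\hat J$ are evaluated at a statistic $\hat h$ such that $\hat h/h_n\to1$ in $P_0$-probability.*

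(ii) *Suppose also that $f$ and $fG$ are Hölder continuous, that $b$ is regularly varying at $0$ with index in $(1/2,4]$, and that $b^*\sim b$. Take all minima over $[n^{-1+\varepsilon},n^{-\varepsilon}]$, with $\varepsilon$ sufficiently small, and let $h_n$ minimize $a/(nh)+b(h)$. Then either cross-validation bandwidth may serve as $\hat h$. One may also replace $I$ by $\min_h\mathrm{ISE}(f_n^*)-\min_h\mathrm{ISE}(f_n)$, and $J$ by $\min_h\mathrm{CV}(f_n^*)-\min_h\mathrm{CV}(f_n)$.*

**REMARK 4.3 (Weibull lifetimes).** Let $f(x)=\alpha x^{\alpha-1}e^{-x^\alpha}$ with $\alpha>1$. Let $H$ be Lipschitz with $H(t_1)=0$, and let $w$ be right-continuous and positive at $0$.

For $\alpha<5/2$, rescaling and the bound $|f''(x)|\le Cx^{\alpha-3}$ give
$$b(h)\sim h^{2\alpha-1}\,w(0)\alpha^2\int_0^\infty(K*x_+^{\alpha-1}-x^{\alpha-1})^2dx.$$
Thus $h_n$ is asymptotic to a multiple of $n^{-1/(2\alpha)}$. For $\alpha=5/2$ and $\alpha>5/2$, $b(h)$ is asymptotic to a multiple of $h^4\log(1/h)$ and of $h^4$, respectively.

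Here $\delta(h)=Dh^4+O(h^5)$, so (4.1) holds. Theorem 4.4(ii) applies unless $\alpha>5/2$ and $D\ne0$. In that case all the minimizers have exact order $n^{-1/5}$, and by Theorem 3.1 all the differences have the sign of $D$ with probability tending to one. The limiting error probabilities are therefore:

| Shape | Best possible | Marron–Padgett rule |
|---|---|---|
| $1<\alpha<3/2$ | $0$ | $1/2$ |
| $3/2<\alpha<2$ | $1/2$ | $1/2$ |
| $\alpha>2$ and $D\ne0$ | $0$ | $0$ |

The coin-toss regime does not require a boundary effect or a minimum follow-up time. Take exponential censoring and a weight vanishing near $0$. Let $f$ be positive and smooth except for a term $|x-x_0|^p$ near a point where $w>0$, with $1/2<p<1$. Then $h_n\asymp n^{-1/(2p+2)}$ and $e_n(0)\to1/2$.

**REMARK 4.4 (almost certain error).** For $\alpha=2$, the limiting error probability of the Marron–Padgett rule can be arbitrarily close to $1$.

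Let $H$ rise from $0$ to $1/2$ on a short interval in $(t_1,T)$ where $w=1$, and be locally constant elsewhere in $[0,T']$. A steep enough rise makes $\int wr^2$ large, so that $D>0$. Enlarging $w$ to the right of this interval sends $\gamma$ to infinity without changing $D$ or $\sigma$.

The constant $\zeta=\lim nh_n^4$ is proportional to $a/w(0)$. By adjusting $w$ near $0$ we can arrange that $D\zeta=\gamma$. Theorem 4.3(ii) then gives the error probability $\Phi\{(\gamma D)^{1/2}/\sigma\}$, whereas the optimal rule has error probability $\Phi\{-(\gamma D)^{1/2}/\sigma\}$.

**REMARK 4.5 (the cost of an error).** When $b^*\sim b$, a wrong choice does not affect first-order optimality. It can still cost more than bandwidth selection does.

Take $\alpha>5/2$. Within $[0,T']$, let $H'$ be nonzero and supported in a subinterval of $(t_1,T)$ on which $f''\ne0$. Then $r=(f^2G')'/(fG)$ takes both signs, and by continuity so does $r(r+2f'')$. Hence $w$ can be chosen to satisfy (A4) with $D=0$.

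Now $\sigma_n\asymp n^{-9/10}$, $e_n(x\sigma_n)\to\Phi(-x)$, and the least ISE has order $n^{-4/5}$. So any method that chooses one of the two estimators and a bandwidth has, at some $f_\theta$, a relative excess ISE of order at least $n^{-1/10}$ with probability arbitrarily close to $1/2$. The familiar rate $n^{-1/5}$ for choosing the bandwidth alone does not extend to the joint choice.

## 5. Proofs of theorems

All four differences, and $\delta$, are linear in $w$. By (A3), for large $n$ they are unchanged when $w$ is multiplied by a smooth cutoff that vanishes near $[0,t_0]$ and equals $1$ near $[t_1,\infty)$. So are $D,\sigma,\tau,\gamma$. We therefore assume that $w\in C^2$ has compact support in $(t_0,T')$. We also take $s<3/2$. In Sobolev norms, $f$ means a compactly supported extension of its restriction to $[t_0,T']$. Constants $C$ may change from line to line.

Let $N$ and $N^c$ count the uncensored and censored observations. Their compensated versions $M$ and $M^c$ are orthogonal martingales, and $d\langle M\rangle+d\langle M^c\rangle\le Cn\,dt$ on $[0,T']$. Put $V=\hat G/G$ and $dm=dM/(n\hat G)$. Since $Y/n=\hat S\hat G$, the product rule gives the usual identities [see Gill (1983)]
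$$d\xi:=d\hat F-f\,dt=dm+(\hat S/S-1)f\,dt,\qquad d(\hat S/S)=-\frac{dm}S,\qquad dV=-\frac{dM^c}{nG\hat S}.\tag{5.1}$$

Let $\Omega$ be the event that $|\hat S-S|+|\hat G-G|\le C_0n^{-1/2}$ on $[0,T']$. By the weak convergence of the product-limit process [Breslow and Crowley (1974)], $\liminf P(\Omega)$ is close to $1$ for large $C_0$. It suffices to work on $\Omega$.

Call a random signed measure on $[0,T']$ a *noise* if, on $\Omega$, it equals
$$p\,dM/n+p'\,dM^c/n+n^{-1/2}p''\,dt,$$
where $p,p',p''$ are bounded by a constant and $p,p'$ are predictable. Truncating the integrands in (5.1) shows that $\xi$, $m$, $dV$ and $d(\hat S/S)$ are noises.

**PROOF OF THEOREM 3.1.** The proof rests on five lemmas, which are proved afterwards. A prime on an integral restricts it to points with distinct coordinates.

**LEMMA 1.** *For noises $\nu_1,\dots,\nu_j$ and deterministic $g\in L^2$,*
$$E1_\Omega\Big(\int'g\,d\nu_1\cdots d\nu_j\Big)^2\le Cn^{-j}\|g\|^2.$$

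To permit differentiation in $h$, we allow more general kernels. Let $\mathcal K$ be the class of bounded even functions vanishing outside $[-1,1]$. For $L\in\mathcal K$, put $\kappa_L=\int u^2L$ and
$$k_L(v)=\int L(u)(1_{[v>u]}-1_{[v>0]})\,du.$$
The function $k_L$ is odd and vanishes outside $[-1,1]$, and $k_K=k$. Define
$$A(x,y)=w(x)L_h(x-y)\Big\{\frac{G(y)}{G(x)}-1\Big\},$$
$$B(x,y,u)=w(x)L_h(x-y)\frac{G(y)}{G(x)}(1_{[u<y]}-1_{[u<x]}),\qquad B_f(x,u)=\int B(x,y,u)f(y)\,dy.$$
Let $\mathcal A$ be the operator with kernel $A$. These kernels vanish unless their arguments lie within $h$ of each other. Moreover, $A$, $B_f$ and $hB$ are bounded. Therefore
$$\|A\|+\|B_f\|\le Ch^{1/2},\qquad\|B\|\le C.\tag{5.2}$$

**LEMMA 2.**

(a) $\|\mathcal Af-\frac12\kappa_Lh^2wr\|\le Ch^{1+s}$.

(b) $\|\int A(x,\cdot)g(x)dx\|+\|\int B_f(x,\cdot)g(x)dx\|\le Ch^2\|g\|_{\mathcal H^1}$.

(c) *The kernel $B_f(x,u)-(wf)(u)k_L((x-u)/h)$ has norm at most $Ch^{3/2}$.*

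(d) *For $L=K$ and $h\le\ell\le1$, we have $|\langle\mathcal Af,K_\ell*f-f\rangle|\le Ch^2\ell^2\|f\|_{\mathcal H^1}^2$. Also, $\delta(h)/h^4\to D$.*

Set
$$d_L(x)=\int L_h(x-y)\{\hat G(y)/\hat G(x)-1\}\,d\hat F(y),$$
so that $d_K=f_n^\circ-f_n$. Let $P$ be either the unit mass $P^0$ at zero, or a measure with density $L'_h$ or $L'_\ell$, where $L'\in\mathcal K$ and $\ell=h^{9/10}$. Write $p_0$ for its total mass, and define
$$X(L,P)=\langle wd_L,\ P*\hat F-p_0f\rangle,\qquad Q(q)=\iint(wf)(u)\,q(z-u)\,dV(u)\,dm(z).$$
Call a variable *negligible* if its absolute value has expectation $O(n^{-c}s_n)$ on $\Omega$, uniformly for $h\in[h_n/C,Ch_n]$, with $c>0$ independent of $C$ and $C_0$.

**LEMMA 3.** *Up to a negligible error,*
$$X(L,P)=\langle\mathcal Af,P*f-p_0f\rangle+\tfrac12p_0\kappa_Lh^2\int wr\,d\xi+Q\{k_L(\cdot/h)*P\}.\tag{5.3}$$

**LEMMA 4.** *Uniformly in $h$, and up to $O_P(n^{-c}s_n)$,*
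$$I=2X(K,K_h)+\delta(h)-2\langle\mathcal Af,K_h*f-f\rangle,$$
$$J^\circ=I-2X(K,P^0),\qquad\tilde J=I-2X(K,K_\ell),\qquad J=J^\circ-2\gamma/n.$$

**LEMMA 5.** *Let $q$ be bounded with compact support, let $g\in L^2[0,T']$, and let $h=h_n$. Then $2nh^{-1/2}Q\{q(\cdot/h)\}$ and $n^{-1/2}\int g\,dM$ converge jointly to independent centered normal variables, with variances $\tau^2\|q\|^2$ and $\int g^2fG$.*

We first make Lemma 3 uniform in $h$. For almost every $h$, $h\,\partial K_h/\partial h=\dot K_h$, where $\dot K=-K-uK'\in\mathcal K$. Every term of (5.3) is bilinear in $(L_h,P)$. Thus, for $L=K$ and $P\in\{P^0,K_h,K_\ell\}$, the derivative of the error with respect to $t=\log h$ is a sum of errors of the same form. On a $t$-interval of fixed length,
$$\sup_t|g(t)|\le C\int(|g|+|g'|)\,dt.\tag{5.4}$$
Hence the error is $O_P(n^{-c}s_n)$ uniformly.

The same applies to the whole term $Q\{k(\cdot/h)*K_\ell\}$, by Lemma 1 and the bound $\|k_L(\cdot/h)*L'_\ell\|\le Ch\ell^{-1/2}=Ch^{11/20}$.

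Now substitute (5.3) into Lemma 4, using Lemma 2(d) for $\tilde J$. This gives (3.1)–(3.3), with
$$Z_n=\frac{n^{1/2}}\sigma\int\varphi\,d\xi,\qquad W_n(h)=\frac{2nQ\{q_1(\cdot/h)\}}{\tau\|q_1\|h^{1/2}},\qquad W_n'(h)=\frac{2nQ\{q_2(\cdot/h)\}}{\tau\|q_2\|h^{1/2}}.$$
By (5.1), Fubini's theorem and Lemma 1,
$$Z_n=\frac{n^{1/2}}\sigma\int(\varphi-\bar\varphi)\,dm=n^{-1/2}\int\frac{\varphi-\bar\varphi}{\sigma G}\,dM+o_P(1).\tag{5.5}$$
Lemma 5 and the Cramér–Wold device give the limit law.

Finally, by Lemma 1, the $t$-derivatives of $W_n$ and $W_n'$ have bounded second moments on $\Omega$. By Cauchy–Schwarz, their increments between $h_n$ and $\hat h$ are $O_P(|\log(\hat h/h_n)|^{1/2})=o_P(1)$. □

**PROOF OF LEMMA 1.** Expand the product. If all factors are martingale differentials, split the domain according to the order of the coordinates. On each piece, the inner integral is predictable as a function of the largest coordinate. The martingale isometry removes that coordinate at a cost of $Cn^{-1}dt$, and induction gives the bound.

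If some factors have the form $n^{-1/2}p''dt$, first apply Cauchy–Schwarz in those coordinates. Then apply the martingale bound to each section of $g$. □

**PROOF OF LEMMA 2.** Taylor's formula gives
$$A(x,y)=L_h(x-y)\{\alpha_1(x)(x-y)+\alpha_2(x)(x-y)^2+O(h^3)\},\tag{5.6}$$
where $\alpha_1=-wG'/G\in C^2$ and $\alpha_2=wG''/(2G)\in C^1$. Let $\Psi(u)=\int_u^\infty vL(v)\,dv$. This function is even and has integral $\kappa_L$, and
$$\{tL_h(t)\}*g=-h^2\Psi_h*g'.\tag{5.7}$$
Since $\|\Psi_h*f'-\kappa_Lf'\|\le Ch^{s-1}$, part (a) follows. Applying (5.7) to $\alpha_1g$ gives the first bound in (b).

In the integral defining $B_f$ we have $|y-u|\le h$. Hence, for $|x-u|\le h$,
$$B_f(x,u)=\frac{w(x)}{G(x)}(fG)(u)\,k_L\Big(\frac{x-u}h\Big)+O\Big(\int_{u-h}^{u+h}|(fG)'|\Big).$$
The last integral has $L^2(du)$ norm $O(h)$. As $w/G$ is Lipschitz, this proves (c). It also gives the second bound in (b). For the main term, convolution with the odd function $k_L(\cdot/h)$ maps $\mathcal H^1$ to $L^2$ with norm $O(h^2)$. For the remainder, use $\|g\|_\infty\le C\|g\|_{\mathcal H^1}$.

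For (d), normalize $\|f\|_{\mathcal H^1}=1$. Note that $K_\ell*f-f=k(\cdot/\ell)*f'$, which has norm $O(\ell)$. We take the three terms of (5.6) in reverse order.

The remainder contributes $O(h^3\ell)$. The $\alpha_2$ term, applied to $f$, has $\mathcal H^1$ norm $O(h^2)$. It contributes $O(h^2\ell^2)$, because $|1-\hat K(\ell t)|\le C\ell^2t^2$.

The $\alpha_1$ term is $-h^2\langle\alpha_1(\Psi_h*f'),k(\cdot/\ell)*f'\rangle$. Moving $\alpha_1$ inside the convolution costs $O(h^3\ell)$ and leaves
$$-h^2\iint\alpha_1(y)f'(y)f'(z)\,o_1(y-z)\,dy\,dz,\qquad o_1=\Psi_h*k(\cdot/\ell).$$
The function $o_1$ is odd, is supported in $[-2\ell,2\ell]$, and has $L^1$ norm $O(\ell)$. Symmetrizing replaces $\alpha_1(y)$ by $\{\alpha_1(y)-\alpha_1(z)\}/2=O(\ell)$. This proves the inequality.

Put $d_0=K_h*(fG)/G-K_h*f$, so that $wd_0=\mathcal Af$. Then
$$\delta(h)=2\langle\mathcal Af,K_h*f-f\rangle+\int wd_0^2.\tag{5.8}$$
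By the same Taylor expansion, $d_0$ has norm at most $Ch^2\|f\|_{\mathcal H^1}$ on the support of $w$. So the quadratic forms $f\mapsto\delta(h)/h^4$ are uniformly bounded on $\mathcal H^1$. For smooth $f$ they converge to $\frac14\kappa^2\int wr(r+2f'')=D$. Since $D$ is continuous on $\mathcal H^1$, they converge for every $f\in\mathcal H^1$. □

**PROOF OF LEMMA 3.** Orders of random quantities refer to moments on $\Omega$. Since
$$\frac{\hat G(y)}{\hat G(x)}-1=\Big\{\frac{G(y)}{G(x)}-1\Big\}+\frac{G(y)}{G(x)}\,\frac{V(y)-V(x)}{V(x)},$$
we have the exact decomposition
$$wd_L=\mathcal Af+\mathcal A\xi+(D_2+D_3)/V,\tag{5.9}$$
where $D_2=\int B_f(\cdot,u)\,dV(u)$ and $D_3=\iint B(\cdot,y,u)\,d\xi(y)\,dV(u)$. The measures $\xi$ and $dV$ have no common atoms. So Lemma 1 and (5.2) give, in mean square,
$$\|\mathcal A\xi\|+\|D_2\|=O\{(h/n)^{1/2}\},\qquad\|D_3\|=O(n^{-1}).\tag{5.10}$$

Write $P*\hat F-p_0f=g_P+P*\xi$, where $g_P=P*f-p_0f$. Then $\|g_P\|\le C\ell$ and $\|g_P\|_{\mathcal H^1}\le C\ell^{s-1}$. Apart from $\langle\mathcal Af,g_P\rangle$, the terms of $X(L,P)$ are handled in six steps.

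*Step 1: the terms linear in $\xi$.* We have
$$\langle\mathcal Af,P*\xi\rangle+\langle\mathcal A\xi,g_P\rangle=\int\Big\{P*\mathcal Af+\int A(x,\cdot)g_P(x)dx\Big\}d\xi.$$
By Lemma 2(a), (b) and the fact that $wr\in\mathcal H^{s-1}$, the integrand is within $Ch^2\ell^{s-1}$ of $\frac12p_0\kappa_Lh^2wr$ in $L^2$. The error is therefore $O(h^2\ell^{s-1}n^{-1/2})$.

*Step 2: the term $\langle\mathcal A\xi,P*\xi\rangle$.* By (5.6),
$$A(x,y)=\alpha_1(y)(x-y)L_h(x-y)+O(h)1_{[|x-y|\le h]}.$$
The term is thus a double integral against $\xi\times\xi$, with kernel $\alpha_1(y)o_2(z-y)+g(y,z)$. Here $|g|\le Ch$ and $\|g\|\le Ch^{3/2}$. The function $o_2=\{tL_h(t)\}*P$ is odd, is supported in $[-2\ell,2\ell]$, and has norm $O(h^{1/2})$.

The symmetrized kernel therefore has norm $O(\ell h^{1/2})$ and is $O(h)$ on the diagonal. The squared atoms of $\xi$ sum to $O(1/n)$. Hence the term is $O(\ell h^{1/2}/n+h/n)$.

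*Step 3: the term $\langle(D_2+D_3)/V,g_P\rangle$.* Lemmas 1 and 2(b) give $\langle D_2,g_P\rangle=O(h^2\ell^{s-1}n^{-1/2})$. The rest is $O(\ell/n)$, by (5.10) and $|1/V-1|\le Cn^{-1/2}$.

*Step 4: removing $1/V$ from $\langle(D_2+D_3)/V,P*\xi\rangle$.* If $P$ has a density, then $\|P*\xi\|=O\{(nh)^{-1/2}\}$, and Cauchy–Schwarz bounds the change by $O(n^{-3/2})$. If $P=P^0$, note that $n^{1/2}(1/V-1)\,d\xi$ is a noise and that $B(y,y,u)=0$. Lemma 1 then gives the same bound.

*Step 5: the term $\langle D_3,P*\xi\rangle$.* This is a triple integral with kernel $g(z,y,u)=\int B(z+t,y,u)P(dt)$, and $\|g\|\le C$. Its part with $y\ne z$ is $O(n^{-3/2})$.

On the diagonal, $|g(y,y,u)|\le Ch^{-1}1_{[|u-y|\le h]}$. The squared atoms of $\xi$ form the measure
$$(n\hat G)^{-2}dN=n^{-1}\{(f/G)\,dy+d\nu\},$$
where $\nu$ is a noise. By Lemma 1, the diagonal contributes $O(n^{-3/2}+n^{-2}h^{-1/2})=O(n^{-3/2})$.

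*Step 6: the term $\langle D_2,P*\xi\rangle$.* Put $q=k_L(\cdot/h)*P$. By Lemma 2(c), the term is
$$\iint(wf)(u)q(z-u)\,dV(u)\,d\xi(z)+O(h^{3/2}/n).$$
By (5.1), this double integral differs from $Q(q)$ by an integral against $dV(u)\,d(\hat S/S)(v)$ with kernel $(wf)(u)\int_{z>v}q(z-u)f(z)\,dz$. That kernel is $O(h)$, so the difference is $O(h/n)$.

Every error above is $O(h^2\ell^{s-1}n^{-1/2}+\ell/n+n^{-3/2})$, and so is negligible by (A5). □

**PROOF OF LEMMA 4.** Let $I^\circ=\mathrm{ISE}(f_n^\circ)-\mathrm{ISE}(f_n)$. We have exactly
$$I^\circ=2X(K,K_h)+\int wd_K^2,\qquad\tilde J=I^\circ-2X(K,K_\ell).$$
The $i$th summand of $d_K(X_i)$ is zero, so leaving it out has no effect. Hence also
$$J^\circ=I^\circ-2X(K,P^0)-\frac2{n-1}\int wd_K\,d\hat F.\tag{5.11}$$

The bounds (5.10) remain valid when the factor $w$ is replaced by the indicator of its support. With (5.4), they show that $d_K-d_0$ has norm $O_P\{(h/n)^{1/2}\}$ there, uniformly in $h$. Thus
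$$\int wd_K^2=\int wd_0^2+O_P(h^{5/2}n^{-1/2}+h/n).$$
By (5.8), $I^\circ$ has the expansion claimed for $I$.

It remains to treat the terms of order $1/n$. Take $g=w$ or $g=w\Gamma$. By Lemma 1 and (5.4), each of
$$\int gf_n^2,\qquad\int gf_nf,\qquad\iint'g(x)K_h(x-y)\,d\hat F(x)\,d\hat F(y)$$
equals $\int gf^2+O_P\{h+n^{-1/2}+(nh)^{-1}\}$, uniformly in $h$. By (A5), this error is $O_P(n^{-c}h^{1/2})$.

The same holds for the corresponding expressions in $f_n^\circ$. Indeed, all summands are nonnegative, and $\hat G(y)/\hat G(x)=1+O(h+n^{-1/2})$ for $|x-y|\le h$. In particular, the last term of (5.11) is $O_P(n^{-c}s_n)$.

Finally, uniformly on $[0,T']$,
$$\frac{\hat G(t)}{G_n(t)}=\prod_{X_i<t,\ \Delta_i=0}\{1-Y(X_i)^{-2}\}=1-\frac{\Gamma(t)}n+O_P(n^{-3/2}),$$
and $\Gamma$ is Lipschitz. Up to $O_P(n^{-c}s_n)$, each denominator changed from $\hat G$ to $G_n$ therefore subtracts $\gamma/n$ from the corresponding expression with $g=w$.

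In passing from $I^\circ$ to $I$, the square term changes by $-2\gamma/n$ and the cross term by $+2\gamma/n$. In passing from $J^\circ$ to $J$, the two leave-one-out sums change equally, $\int wf_n^2$ is unchanged, and $\int w(f_n^\circ)^2$ changes by $-2\gamma/n$. □

**PROOF OF LEMMA 5.** Write $Q\{q(\cdot/h)\}=\int\psi_1\,dm+\int\psi_2\,dV$, with predictable integrands
$$\psi_1(z)=\int_{u<z}(wf)(u)\,q\Big(\frac{z-u}h\Big)dV(u),\qquad\psi_2(u)=(wf)(u)\int_{z<u}q\Big(\frac{z-u}h\Big)dm(z).$$
The predictable variation of $nh^{-1/2}Q$ is
$$\{1+o_P(1)\}\,\frac nh\Big(\int\psi_1^2\,\frac fG+\int\psi_2^2\,d\Gamma\Big).$$

Expand the squares. The off-diagonal kernels are $O(h)$ on a band of width $O(h)$. By Lemma 1, they contribute $O_P(h^{1/2})$ after normalization.

For the diagonal terms, $n$ times the measures formed by the squared atoms of $dV$ and $dm$ converge weakly in probability to $d\Gamma$ and $(f/G)\,dt$. The two diagonal terms therefore converge to $\frac14\tau^2\int_0^\infty q^2$ and $\frac14\tau^2\int_{-\infty}^0q^2$.

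The predictable variation of $n^{-1/2}\int g\,dM$ tends to $\int g^2fG$. Its covariation with $nh^{-1/2}Q$ is $(n/h)^{1/2}\int\psi_1gf+o_P(1)$. This tends to zero, since Lemma 1 gives $\int\psi_1gf=O_P(hn^{-1/2})$.

As $nh/\log n\to\infty$, the largest number of observations in a subinterval of $[0,T']$ of length $O(h)$ is $O_P(nh)$. So $\sup|\psi_j|=O_P(h)$, and all possible jumps of $nh^{-1/2}Q$ are $O_P(h^{1/2})$. The Lindeberg condition for the linear term follows from $g\in L^2$.

Rebolledo's theorem states that convergence of the predictable covariations to constants, together with the Lindeberg condition, implies joint asymptotic normality [Andersen, Borgan, Gill and Keiding (1993), Theorem II.5.1]. □

**PROOF OF THEOREM 4.1.** Let $U_n=n^{-1/2}\int\beta\,dM$. Uniformly for bounded $\theta$,
$$\log\frac{dP_\theta}{dP_0}=\int\log(1+\theta n^{-1/2}\beta)\,dN-\theta n^{-1/2}\int\frac{\beta Yf}S=\theta U_n-\frac{\theta^2}2+o_P(1).$$
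By Lemma 5 and (5.5), $(U_n,Z_n,W_n,W_n')$ has a normal limit $(U,Z,W,W')$ under $P_0$. The pairs $(U,Z)$ and $(W,W')$ are independent, and
$$\rho:=EUZ=\sigma^{-1}\int(\varphi-\bar\varphi)\beta f.$$
Taking $\beta$ close to $(\varphi-\bar\varphi)/(\sigma G)$ in $L^2(fG)$ makes $\rho$ as close to $1$ as we wish.

Next, $f_\theta=f+\theta n^{-1/2}\dot f+O(1/n)$ on $[0,T']$, where $\dot f(t)=f(t)\{\beta(t)-\int_0^t\beta f/S\}$. Fubini's theorem gives $\int\varphi\dot f=\sigma\rho$. The ISE difference measured against $f_\theta$ is
$$I_\theta=I-2\int w(f_n^*-f_n)(f_\theta-f).$$

Apply (5.9). The operators with kernels $A$ and $B_f$ have norm $O(h)$, so $\langle\mathcal A\xi+D_2,\dot f\rangle=O_P(hn^{-1/2})$. The other random parts of $w(f_n^*-f_n)$ have norm $O_P(1/n)$. Put $t_n=|\delta_n|+\sigma_n+\tau_n$. With Lemma 2(a), we obtain
$$I_\theta=\delta_n+\tau_nW_n+\sigma_n(Z_n-\rho\theta)+o_P(t_n),\tag{5.12}$$
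uniformly for bounded $\theta$. By (5.4), this computation of $I_\theta-I$ is also uniform over $h\in[h_n/2,2h_n]$.

Take any subsequence. Pass to a further one along which $(\delta_n,\sigma_n,\tau_n,x_n)/t_n\to(\delta_*,\sigma_*,\tau_*,x_*)$ and $(R,U_n,Z_n,W_n)$ converges in law under $P_0$. If $\sigma_*=0$ or $x_*=\infty$, then $e_n(x_n)\to0$ and there is nothing to prove. Otherwise,
$$e_n(x_n)\to e:=E\Phi\{-(x_*+|\delta_*+\tau_*W|)/\sigma_*\}.$$
The likelihood ratios are uniformly integrable, since their limit has mean one. Hence $P_\theta(\text{regret}>x_n)$ tends to
$$p(\theta)=E\Big[e^{\theta U-\theta^2/2}\,1\big\{R\,[\delta_*+\tau_*W+\sigma_*(Z-\rho\theta)]<-x_*\big\}\Big].$$

Give $\theta$ the prior $N(0,v^2)$ in this limit model. Under the resulting joint law, $W$ and $Z'=Z-\rho\theta$ are standard normal. Given $(R,U,Z,W)$, the parameter $\theta$ is normal with variance $v^2/(1+v^2)$. So $Z'$ is conditionally normal with variance $\omega=\rho^2v^2/(1+v^2)$, and its conditional mean has second moment $1-\omega$.

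Choose $\beta$ and $v$ so that $\omega$ is close to $1$. The conditional law of $Z'$ is then within $\eta/2$ of $N(0,1)$ in expected total variation. This choice does not depend on the rule or the subsequence. The prior mean of $p(\theta)$ is therefore at least
$$E\Phi\Big(-\frac{x_*+R(\delta_*+\tau_*W)}{\sigma_*}\Big)-\frac\eta2\ \ge\ e-\frac\eta2.$$
Choose $C$ so that $|\theta|>C$ has prior probability at most $\eta/2$. Then $\sup_{|\theta|\le C}p(\theta)\ge e-\eta$, which proves the theorem. □

**PROOF OF THEOREM 4.2.** Put $v_n=h_n^2n^{-1/2}/\log n$. Then $n^{-c}s_n=o(\tau_n+v_n)$. If $h_n\le2n^{-3/10}$, we have $h_n^{19/5}=o(v_n)$. If $h_n\ge n^{-3/10}/2$, we have $\tau_n=o(v_n)$. So (3.2) and (3.3) give, in all cases,
$$\hat J=\delta_n+\tau_nW_n+v_nW''+o_P(u_n),\qquad u_n=|\delta_n|+\tau_n+v_n.\tag{5.13}$$

Let $\theta_n$ be any convergent sequence. By contiguity, (5.12) and (5.13) hold under $P_{\theta_n}$. By the change of measure above, $(Z_n-\rho\theta_n,W_n,W_n',W'')$ has the same limit law there as $(Z_n,W_n,W_n',W'')$ has under $P_0$. Call its first component $Z'$.

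Along subsequences as before, $\hat J/u_n$ converges to an almost surely nonzero function of $(W,W'')$. Its sign $R$ is therefore also a function of $(W,W'')$, a pair independent of $Z'$. Moreover,
$$R(\delta_*+\tau_*W)=|\delta_*+\tau_*W|.$$
This is trivial if $\delta_*=\tau_*=0$, and otherwise it follows from $v_n=o(t_n)$.

If $\sigma_*>0$, (5.12) shows that $P_{\theta_n}(\text{regret}>x_n)$ and $e_n(x_n)$ have the same limit. If $\sigma_*=0$, then $RI_{\theta_n}/t_n$ has an almost surely positive limit, and both tend to zero. □

**PROOF OF THEOREM 4.3.** We use (3.2), (5.12) and the limit law under $P_{\theta_n}$ found above.

In (i), both $I_\theta/h_n^4$ and $J/h_n^4$ tend to $D$ in probability.

In (ii), $nJ\to D\zeta-2\gamma$ in probability, so the decision is asymptotically constant. Also, $P_\theta(I_\theta>0)\to\Phi(D\zeta^{1/2}/\sigma)$. For $\zeta>0$ this holds because $\tau_n=o(\sigma_n)$, and for $\zeta=0$ because $\delta_n=o(\sigma_n)$.

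In (iii), $|\delta_n|+\sigma_n=o(\tau_n)$. The error probability therefore tends to $P(WW'<0)=\pi^{-1}\arccos\rho_K$. □

**PROOF OF THEOREM 4.4.** Condition (4.1) and $\delta(h)/h^4\to D$ give $\delta(\hat h)-\delta_n=o_P(|\delta_n|+v_n)$. By the uniformity and continuity statements in Theorem 3.1, (5.12) and (5.13) hold at $\hat h$, as do the limits used for Theorem 4.3. This proves (i).

For (ii), regular variation implies that any bandwidth at which $a/(nh)+b(h)$ is asymptotic to its minimum must be asymptotic to $h_n$. By (2.1), Marron and Padgett's optimality theorem and $b^*\sim b$, this applies to the minimizers of both ISEs and both CV criteria.

It also applies when the ISEs are measured against $f_\theta$. Indeed, $\int(f_\theta-f)^2w=O(1/n)$, which is uniformly $o\{1/(nh)\}$.

Finally, the difference between the minima of two functions lies between the values of their difference at the two minimizers. The argument for (i) therefore applies to the differences of minima. □
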